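# Limits of Convex Relaxation in Dual-Density Weighted ℓ₁-Algorithms for the Sparsest Points of Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo recast ℓ₀-minimization over a polyhedral set as a bilevel program for the densest dual slack. They compute a weight by maximizing a concave merit function over a convex relaxation of that program. We determine how much can be gained by using any tighter convex set, even one of unlimited complexity chosen with knowledge of the solution. We consider one reweighting step after ℓ₁-minimization, with a small smoothing parameter and large weight bounds of fixed ratio.

Take the logarithmic merit function and $m=o(N)$ Gaussian equations in $N$ signed unknowns, and let $k\to\infty$ and $L=\log(N/k)$. The sharp threshold on $m$ is $k(2L)^{1/3}$ for recovering a given $k$-sparse vector, and $kL/\log L$ for recovering all of them. Half of the latter is necessary for every full-spark matrix. If each Gaussian column is repeated and the weights are only box-constrained, the threshold for a given vector rises to $kL/2$, a quarter of that of ℓ₁-minimization. All three thresholds are attained by the exact convex hull with box-constrained weights, which is not claimed to be tractable. Corresponding thresholds are proved for a class of merit functions containing all three proposed by Zhao and Luo.

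**Key words.** Polyhedral set, sparsest point, weighted ℓ₁-algorithm, dual density, convex relaxation, bilevel programming, phase transition

**AMS subject classifications:** 90C05, 90C25, 90C26, 60D05, 94A12

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\neq0$, consider the polyhedral set
$$P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\}$$
and the problem of minimizing over $P$ the number $\|x\|_0$ of nonzero components. With $A=[H,-H]$ and $H\in\mathbb R^{m\times N}$, this is the NP-hard problem of finding a sparsest solution of $Hu=b$ [16].

The standard substitute is ℓ₁-minimization. Put $L=\log(N/k)$. For Gaussian $H$ and strong undersampling, ℓ₁-minimization needs about $2kL$ equations to recover a given $k$-sparse vector, and about $2\mathrm e\,kL$ to recover all of them [7]. Reweighting by the previous iterate often does better in experiments [4], and provably does so for certain random signals [13].

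Zhao and Luo [20], and Zhao and Kočvara [19], proposed to compute the weight in dual space. By [20, Theorem 3.1], a weight that exposes a sparsest point is obtained from the bilevel program
$$\max_{(w,y,s)}\Big\{\|s\|_0:\ s=w-A^Ty\ge0,\ w\ge0,\ b^Ty=1=\min_{x\in P}w^Tx\Big\}.\tag{1}$$
Their algorithm bounds $w$, replaces $\|s\|_0$ by a concave merit function, and replaces the feasible set by a polytope containing it. They suggest that other relaxations of (1) may improve the method, and Xu and Zhao [18] later developed several variants. The guarantees in [20] do not reach beyond the initial ℓ₁-problem (Proposition 2.3 below). This raises the question: *how well can the method perform with the best possible convex relaxation?*

We answer this for one reweighting step, a small smoothing parameter, and large weight bounds of fixed ratio. The relaxation may be any closed convex set between the bounded feasible set of (1) and the polytope of [20]. The merit function enters only through its *order* $q\ge1$. The logarithmic and power functions of [20] have order 1, and the fractional function has order 2. For Gaussian $H$, $k\to\infty$ and $m=o(N)$, the required numbers of equations are as follows.

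| Task | Program (1) | Best convex relaxation | ℓ₁-minimization |
|---|---|---|---|
| One given vector (Theorem 4.1) | $k+1$ | $k(2L)^{q/(q+2)}$ | $2kL$ |
| All $k$-sparse vectors (Theorem 4.6) | $2k$ | $q\,kL/\log L$ | $2\mathrm e\,kL$ |
| One vector, repeated columns, box-constrained weights (Theorem 4.7) | $k+1$ | $kL/2$ | $2kL$ |

Below these thresholds every relaxation fails. Above them the exact convex hull with box-constrained weights succeeds. The first threshold also holds, up to constant factors, for the nonnegative Gaussian model tested in [20]. The second lower bound holds, up to a factor of two, for every full-spark matrix.

The source of the obstruction is simple. Suppose two vertices have disjoint supports of sizes $k$ and $m$. Mixing their 0–1 slack vectors in proportions $1-\lambda$ and $\lambda$ gives logarithmic merit $k\log\lambda+m\log(1-\lambda)$. This is largest at $\lambda=k/(k+m)$. A concave merit function therefore prefers a mixture, which leaves a weight of about $k/m$ on the true support. We show that no convex relaxation can avoid this.

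Several ingredients come from earlier work. The optimality condition we exploit is that of proportional fairness and its power-law extensions [12, 15]. Deriving a guaranteed share for a group of coordinates from it is a familiar idea in social choice [2]. Mansour and Saab [14] showed that a *prescribed* weight $\lambda$ on the true support reduces the logarithmic term in the number of equations by a factor $\lambda^2$. Here the weight is the output of an optimization problem and depends on the whole matrix. Our packing argument follows Foucart, Pajor, Rauhut and Ullrich [8]. Barriers for convex penalties in primal space are proved in [5], but they do not cover such two-stage methods. We know of no earlier lower bound for dual-density methods.

Section 2 defines the class of algorithms. Section 3 gives deterministic estimates for their weights and finds how far the strict regularity condition of [20] can be relaxed. The thresholds are proved in Section 4.

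## 2 Preliminary

### 2.1 Notation

We write $e$ for the vector of ones, $\mathbf 1_J$ for the indicator vector of $J$, and $\overline J$ for the complement of $J$. Also $J_+(x)=\{i:x_i>0\}$ and $\tau_+=\max\{\tau,0\}$. The columns of $A$ are $a_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. A point $x\in P$ is a vertex exactly when $A_{J_+(x)}$ has full column rank.

As in [20, Assumption 4.1], we assume that $A^Td\le0$ implies $d=0$. Thus $\{y:A^Ty\le e\}$ is bounded. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line.

In the *signed model*, $A=[H,-H]$, and $u\in\mathbb R^N$ is identified with $x=(u_+,(-u)_+)$. We use the same letter for the supports of $u$ and $x$. The matrix $H$ has *full spark* if any $m$ of its columns are independent. In that case a solution with at most $m/2$ nonzeros is the unique sparsest one, and
$$\|b\|_H=\min\{\|u\|_1:Hu=b\}=\max\{b^Ty:\|H^Ty\|_\infty\le1\}$$
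is a norm on $\mathbb R^m$.

### 2.2 The algorithm with a general relaxation

Given a vertex $x^0$ of $P$ and bounds $M,M^*>0$, define the polytope
$$\mathcal R=\{(w,y,s):\ s=w-A^Ty\ge0,\ b^Ty=1,\ (x^0)^Tw\le M,\ 0\le w\le M^*e\}.$$
On $\mathcal R$ we have $w^Tx=1+s^Tx$ for all $x\in P$. Hence the points of $\mathcal R$ that are feasible for (1) form the set
$$\mathcal E=\bigcup_{x\text{ vertex of }P}\mathcal E_x,\qquad \mathcal E_x=\{(w,y,s)\in\mathcal R:\ s^Tx=0\}.$$

**Definition 2.1.** A *relaxation* is a closed convex set $\mathcal K$ with $\mathcal E\subseteq\mathcal K\subseteq\mathcal R$. The smallest one, $\operatorname{conv}\mathcal E$, is called the *hull*.

The set $\mathcal K$ may depend in any way on the data, the parameters and the sparsest points. Every strengthening of $\mathcal R$ by valid cuts or by lifted convex formulations is included.

**Algorithm 2.2.** Let $\mathcal F_\varepsilon(s)=\sum_if_\varepsilon(s_i)$ be a merit function.

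- Initialization: Find a vertex $x^0$ minimizing $\|x\|_1$ over $P$.
- Step 1. Find a maximizer $(\widetilde w,\widetilde y,\widetilde s)$ of $\mathcal F_\varepsilon(s)$ over $\mathcal K$.
- Step 2. Find a minimizer $\widetilde x$ of $\widetilde w^Tx$ over $P$.

Algorithm 3.3 of [20] maximizes $b^Ty+\alpha\mathcal F_\varepsilon(s)$ with the constraint $b^Ty\le1$. For small $\alpha$ its solutions satisfy $b^Ty=1$ [20, (43)]. With initial weight $e$, it is therefore the case $\mathcal K=\mathcal R$.

Theorem 4.2 of [20] certifies the output when $\widetilde w^T\widetilde x=1$, and Theorem 4.7 of [20] takes $M=1$. Both use [20, Assumption 2.5]. That assumption implies that, for small $\varepsilon$, a maximizer of $\mathcal F_\varepsilon$ over a fixed compact subset of $\mathbb R^n_+$ also maximizes $\|s\|_0$. The next observation shows why a tighter relaxation is of interest.

**Proposition 2.3.** *Let $\mathcal K=\mathcal R$, $M\ge1$ and $M^*\ge M/\|x^0\|_1$. Let $\mathcal F_\varepsilon$ satisfy [20, Assumption 2.5], with $\varepsilon$ sufficiently small. If $M>1$, then $\widetilde w^T\widetilde x>1$. If $M=1$, then $\widetilde x$ minimizes $\|x\|_1$ over $P$.*

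*Proof.* Let $(y^0,s^0)$ be dual optimal for ℓ₁-minimization. Then
$$(Me,\ y^0,\ s^0+(M-1)e)/\|x^0\|_1\in\mathcal R.$$
Since $\mathcal R$ is convex and $\|\widetilde s\|_0$ is maximal, $J_+(\widetilde s)$ contains the support of every slack in $\mathcal R$. If $M>1$, it follows that $\widetilde s>0$, so $\widetilde w^T\widetilde x=1+\widetilde s^T\widetilde x>1$. If $M=1$, then $\widetilde w^T\widetilde x\le\widetilde w^Tx^0\le1$. Hence $\widetilde s^T\widetilde x=0$, and so $(s^0)^T\widetilde x=0$. □

### 2.3 Merit functions and recovery

**Definition 2.4.** Let each $f_\varepsilon$ be strictly concave and continuously differentiable on $[0,\infty)$, with $f_\varepsilon'>0$. The merit function has *order* $q\ge1$ if, for every $\tau>0$,
$$f'_\varepsilon(\mu\tau)/f'_\varepsilon(\mu)\to\tau^{-q}\qquad\text{as }(\varepsilon,\mu)\to(0,\infty).$$

By monotonicity the convergence is locally uniform in $\tau>0$. The functions $1-\log(\tau+\varepsilon)/\log\varepsilon$ and $(\tau+\varepsilon^{1/\varepsilon})^\varepsilon$ of [20] have order 1. The functions $\tau/(\tau+\varepsilon)$ of [20] and $\frac2\pi\arctan(\tau/\varepsilon)$ of [18] have order 2.

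From now on we fix a merit function of order $q$ and a ratio $\beta=M/M^*>0$. The ratio may depend on the instance, as in the rule [20, (54)]. We call the weights *box-constrained* if $\beta\ge\|x^0\|_1$, since the constraint $(x^0)^Tw\le M$ is then redundant. The value $\beta=\|x^0\|_1$ is allowed in [20] once $b$ is scaled so that $\|x^0\|_1\le1$.

**Definition 2.5.** Let $x^*\in P$.

(i) *No relaxation recovers $x^*$* if, for all sufficiently large $M$ and small $\varepsilon$, there is no relaxation and no maximizer in Step 1 for which $x^*$ is a minimizer in Step 2.

(ii) *The hull recovers $x^*$* if, for box-constrained weights, $\mathcal K=\operatorname{conv}\mathcal E$, and all sufficiently large $M$ and small $\varepsilon$, the point $x^*$ is always the unique minimizer in Step 2.

As in [20], the required sizes of $M$ and $\varepsilon$ may depend on the instance.

## 3 Weights produced by convex relaxations

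### 3.1 A variational inequality

Consider a sequence of runs of Step 1 with $M\to\infty$, $\varepsilon\to0$ and arbitrary relaxations. The triples $(\widetilde w,\widetilde y,\widetilde s)/M^*$ are bounded. Any cluster point $(w,y,s)$ is called a *limit solution*. It is a *hull limit solution* if the weights are box-constrained and every run uses the hull. Writing $t=A^Ty$, we have
$$0\le w\le e,\qquad s=w-t\ge0,\qquad b^Ty=0,\qquad (x^0)^Ts=(x^0)^Tw\le\beta.\tag{2}$$

The set of weights for which $x^*$ is a minimizer over $P$ is closed. The set for which it is the unique minimizer is open. It therefore suffices to verify the two parts of Definition 2.5 for limit solutions and hull limit solutions, respectively.

Call $v=w'-A^Ty'$ a *test vector* if
$$v\ge0,\qquad 0\le w'\le e,\qquad (x^0)^Tw'\le\beta,$$
and $v_J=w'_J=0$ for the support $J$ of some vertex of $P$.

**Lemma 3.1.** *Suppose that $P$ has two vertices with disjoint supports. Then every limit solution satisfies $s>0$, and every convex combination $v$ of test vectors satisfies*
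$$\sum_{i=1}^ns_i^{-q}(v_i-s_i)\le0.\tag{3}$$

*Proof.* Let $v=w'-A^Ty'$ be a test vector associated with a vertex $x$ of support $J$. Then $A_J^Ty'=0$, so $b^Ty'=0$. Choose $d$ with $A_J^Td=e_J/\|x\|_1$, so that $b^Td=1$. Put
$$g=(A^Td)_+,\qquad \kappa=\max\{\|g\|_\infty,\ (x^0)^Tg/\beta\}.$$
For $M^*\ge\kappa$, the weight $g+(M^*-\kappa)w'$ and the dual vector $d+(M^*-\kappa)y'$ define a point of $\mathcal E_x$. Its slack divided by $M^*$ tends to $v$. By convexity, every convex combination $v$ of test vectors is a limit of normalized slacks $v^j$ from the $j$th relaxation.

Let $s^j\to s$ be the normalized optimal slacks. Let $\phi_j(\tau)=f'_\varepsilon(M^*\tau)/f'_\varepsilon(M^*)$, with the parameters of the $j$th run. First-order optimality over a convex set gives
$$\sum_i\phi_j(s_i^j)(v_i^j-s_i^j)\le0.$$
A term with $s_i>0$ converges to $s_i^{-q}(v_i-s_i)$. A term with $s_i=0<v_i$ tends to $+\infty$, because $\phi_j$ is decreasing.

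For the two disjoint supports $J,J'$, small multiples of $\mathbf 1_{\overline J}$ and $\mathbf 1_{\overline{J'}}$ are test vectors, and their average is positive. Hence $s>0$, and (3) follows by passing to the limit. □

In particular, for such $P$, large $M$ and small $\varepsilon$, the certificate $\widetilde w^T\widetilde x=1$ fails for *every* relaxation.

### 3.2 Estimates for the weights

Put $B=\emptyset$ if the weights are box-constrained, and $B=J_+(x^0)$ otherwise. Thus $|B|\le m$. Define
$$\psi(\tau)=\tau^{-q}(1-\tau),\qquad U(T)=\sum_{i\in T}s_i^{-q}.$$
The weighted arithmetic–geometric mean inequality and Hölder's inequality give, respectively,
$$U(T)\le q\sum_{i\in T}\psi(s_i)+|T|,\qquad \sum_{i\in T}s_i^{1-q}\le|T|^{1/q}U(T)^{1-1/q}.\tag{4}$$
The following result limits how small any relaxation can make the slack.

**Theorem 3.2.** *Let $T\subseteq\overline B$. Suppose that $P$ has $r\ge4$ vertices whose supports are disjoint from each other and from $B\cup T$. Then every limit solution satisfies*
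$$\sum_{i\in T}\psi(s_i)+\frac12\sum_{i\notin B\cup T}(t_i)_+^2\ \le\ \Big(1+\frac Cr\Big)m+\sum_{i\in B\cup T}(t_i)_+-e^Tt.\tag{5}$$

*Proof.* For each of the $r$ supports, take the vector equal to $0$ on that support, to $\min\{s_i,1\}$ on $B$, and to $1$ elsewhere. By (2) it is a test vector with $y'=0$. Let $v$ be the average of these vectors. For $i\notin B\cup T$ write $v_i=1-z_i$. Then
$$z_i\in\{0,1/r\},\qquad \sum z_i\le m,\qquad \sum z_i^2\le m/r.$$
We bound the terms of (3) from below.

For $i\in T$, the term equals $\psi(s_i)$.

For $i\in B$, it is at least $-(s_i-1)_+\ge t_i-(t_i)_+$, because $s_i\le1-t_i$.

For $i\notin B\cup T$, put $d=1-s_i\ge t_i$. The term equals $d-z_i+g$, where $g=(s_i^{-q}-1)(d-z_i)$. There are three cases.

- If $d\le0$, then $g\ge0$.
- If $d\ge2z_i$, then $s_i^{-q}-1\ge d$, so $g\ge d^2/2$.
- If $0<d<2z_i\le1/2$, then both $|g|$ and $d^2$ are at most $Cz_i^2$.

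In every case the term is at least $t_i-z_i+\frac12(t_i)_+^2-Cz_i^2$.

Summing these bounds and using $\sum_{i\notin T}t_i\ge e^Tt-\sum_{i\in T}(t_i)_+$ proves (5). □

Consider the signed model with $H$ of full spark and $N\ge6m$. If $|T|\le m$, at least $4m$ columns of $H$ are untouched by $B\cup T$. They contain four disjoint bases, each of which gives a vertex. Since $e^Tt=0$ and $t\le e$, (4) and (5) yield a constant $C_0=C_0(q)\ge1$ with
$$U(T)\le C_0m\qquad\text{for all }T\subseteq\overline B,\ |T|\le m.\tag{6}$$

For the hull there is an estimate in the opposite direction.

**Lemma 3.3.** *Every hull limit solution has the form*
$$w=e-\sum_x\mu_x\mathbf 1_{J_+(x)},\qquad y=\sum_x\mu_xy^x,\qquad A_{J_+(x)}^Ty^x=0,\tag{7}$$
*where $\mu$ is a probability vector on the vertices of $P$. Consequently, if $x^*$ is a vertex with support $S$ and $\lambda=1-\mu_{x^*}$, then*
$$w_i\le\lambda\ \ (i\in S),\qquad w_i\ge1-\lambda\ \ (i\notin S).\tag{8}$$
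*In the signed model with $H$ of full spark, $N\ge6m$ and $|S|\le k\le m/4$, we further have*
$$\lambda\le\frac{k^{1/q}U(S)^{1-1/q}}{m-2k}\le C(k/m)^{1/q}.\tag{9}$$

*Proof.* Write a maximizer over the hull as a convex combination of points $(w^x,y^x,s^x)\in\mathcal E_x$, and consider a point with positive coefficient. For $i\notin J_+(x)$ we have $w_i^x=M^*$, since otherwise raising $w_i^x$ and $s_i^x$ would increase the merit. For $i\in J_+(x)$, the equation $(w^x)^Tx=1$ gives $0\le w_i^x=a_i^Ty^x\le1/x_i$. Dividing by $M^*$ and passing to a subsequence proves (7), and (8) follows.

Under the further assumptions, nonzero vectors in $\ker H$ have more than $m$ nonzeros. Thus every vertex other than $x^*$ has at least $m-k$ positive components outside $S$. Therefore
$$\sum_{i\notin S}(1-w_i)\ge\lambda(m-k).$$
Also $\sum_{i\notin S}t_i=-\sum_{i\in S}t_i\ge-\lambda k$, because $t\le w$. Apply (3) with $v=\mathbf 1_{\overline S}$ and use $\psi(s_i)\ge1-s_i=1-w_i+t_i$. This gives
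$$\lambda(m-2k)\le\sum_{i\notin S}\psi(s_i)\le\sum_{i\in S}s_i^{1-q}.$$
Now (4) and (6) give (9). □

### 3.3 How far strict regularity can be relaxed

For a vertex $x^*$ with support $S$, put
$$\sigma(x^*)=\max_{i\notin S}\|(A_S^TA_S)^{-1}A_S^Ta_i\|_1.$$
Strict regularity in [20] means that $\sigma(x^*)<1$ at a sparsest point. In the signed model the opposite columns force $\sigma(x^*)\ge1$. The largest value that a relaxation can tolerate there is of order $(m/k)^{1/q}$.

**Theorem 3.4.** *Consider the signed model with $m\ge4k$ and $N\ge6m$.*

(i) *If $H$ has full spark, the hull recovers every $k$-sparse $x^*$ with $\sigma(x^*)\le c(m/k)^{1/q}$.*

(ii) *There are a full-spark $H$ and a $k$-sparse $x^*$ with $\sigma(x^*)\le C(m/k)^{1/q}$ such that, for every $\beta$, no relaxation recovers $x^*$.*

The second part rests on a lemma that is needed again in Section 4.2.

**Lemma 3.5.** *There is $c_0=c_0(q)>0$ with the following property. Let $H$ have full spark and $N\ge6m$. Let $u\in\{0,\pm1\}^N$ have $j$ nonzeros, where $1\le j\le m/2$, and suppose that*
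$$\|Hu\|_H\le c_0\,j\,(j/m)^{1/q}.\tag{10}$$
*Then some nonzero vector supported within the support of $u$ is recovered by no relaxation, whatever $\beta$ and the initial ℓ₁-minimizing vertex are.*

*Proof.* Take $c_0<\frac14(2C_0)^{-1/q}$. Let $\widehat x=(u_+,(-u)_+)$ and $\gamma=\|Hu\|_H\le j/4$. Among the ℓ₁-minimizers $x'$ for the right-hand side $A\widehat x$, choose one for which $p=\min\{x',\widehat x\}$, taken componentwise, has the largest ℓ₁-norm.

Set $x^*=\widehat x-p$ and $b=Ax^*=A(x'-p)$. Since $\|p\|_1\le j/4$, the set $T=\{i:x_i^*\ge1/2\}$ has at least $j/2$ elements.

Let $x^0$ be any ℓ₁-minimizer for $b$. Then $\|x^0\|_1\le\gamma-\|p\|_1$, so $x^0+p$ is an ℓ₁-minimizer for $A\widehat x$. Moreover,
$$\min\{x^0+p,\widehat x\}=p+\min\{x^0,x^*\}.$$
By the choice of $x'$, the vectors $x^0$ and $x^*$ have disjoint supports. Thus $T\subseteq\overline B$.

Suppose that $x^*$ minimizes $w^Tx$ for a limit solution. By (2), Jensen's inequality and (6),
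$$\gamma\ge w^Tx^0\ge w^Tx^*=s^Tx^*\ge\frac12\sum_{i\in T}s_i\ge\frac{|T|}2\Big(\frac{|T|}{U(T)}\Big)^{1/q}\ge\frac j4\Big(\frac j{2C_0m}\Big)^{1/q}.$$
This contradicts (10). □

*Proof of Theorem 3.4.* (i) Let $x\in P\setminus\{x^*\}$ and $d=x-x^*$. Then $d_{\overline S}\ge0$ is nonzero, and $Ad=0$ gives $\|d_S\|_1\le\sigma(x^*)\|d_{\overline S}\|_1$. By (8),
$$w^Td\ge(1-\lambda-\lambda\sigma(x^*))\|d_{\overline S}\|_1.$$
Since $\sigma(x^*)\ge1$, (9) makes this positive when $c$ is small.

(ii) Let the first $k$ columns of $H$ be the first $k$ unit vectors, and let $a$ be their sum. Put $\theta=(m/k)^{1/q}/(c_0k)$. Let the remaining columns be $\theta a+g_l$, where $\|g_l\|_1<1$ and $0$ is interior to the convex hull of the $g_l$. These conditions are open, so a generic choice gives full spark.

Then $\|a\|_H\le1/\theta$, and Lemma 3.5 applies to $u=\mathbf 1_{\{1,\dots,k\}}$. The resulting $x^*$ is supported on unit-vector columns, so $\sigma(x^*)\le\theta k+1$. □

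## 4 Sharp thresholds

Throughout this section $k\to\infty$, $k<m=o(N)$, and $\delta\in(0,1)$ is fixed. We write $L=\log(N/k)$ and $L'=\log(N/m)$. Note that $L'\sim L$ whenever $m\le kL$. A Gaussian matrix has independent standard normal entries, and "with high probability" means with probability tending to one.

### 4.1 Recovery of a given vector

Fix $u^*\in\mathbb R^N$ with support $S$ of size $k$. Let $H$ be Gaussian, with columns $h_i$, and let $b=Hu^*$. Besides the signed model we consider the *nonnegative model*, in which $A=H$ and $x^*=u^*\ge0$.

Almost surely, $H$ has full spark, and any set of fewer than $m$ columns that spans $b$ contains the columns in $S$. Thus $x^*$ is the unique sparsest point, and every other vertex has $m$ positive components.

**Theorem 4.1.** *Put $m_q=k(2L)^{q/(q+2)}$. In the signed Gaussian model, the following hold with high probability.*

(i) *If $m\le(1-\delta)m_q$, then for every $\beta$ no relaxation recovers $x^*$.*

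(ii) *If $m\ge(1+\delta)m_q$, then the hull recovers $x^*$.*

*In the nonnegative Gaussian model, the conclusion of* (i) *holds for $m\le c\,m_q$, and that of* (ii) *holds for $m\ge C\,m_q$.*

In case (i) the output has at least $m$ nonzeros. The proof uses three standard tools.

- *Concentration* [17]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $\exp(-\tau^2/2)$. An $m\times j$ Gaussian matrix has expected norm at most $\sqrt m+\sqrt j$.
- *Gordon's inequality* [10]. Let $X,Y$ be compact subsets of unit spheres, and put $\omega(X)=\mathbb E\max_{x\in X}g^Tx$ for standard Gaussian $g$. For Gaussian $G$, $\mathbb E\min_{x\in X}\max_{z\in Y}z^TGx\ge\omega(Y)-\omega(X)$.
- *The Vapnik–Chervonenkis bound* [17, Section 8.3]. For $N$ independent, identically distributed points in $\mathbb R^m$, the largest difference between the empirical and true probabilities of a halfspace has expectation $O(\sqrt{m/N})$.

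The next lemma collects known consequences. Part (a) is a Gluskin-type estimate [9], and part (d) is a width computation of the kind in [6].

**Lemma 4.2.** *With high probability:*

(a) *$\max_ih_i^Ty\ge(1-o(1))\sqrt{2L'}\,\|y\|$ for all $y$.*

(b) *For every $y$, at least $N/8$ indices satisfy $h_i^Ty\ge\|y\|$.*

(c) *$\|He\|\le2\sqrt{mN}$ and $\|H_S\|\le\sqrt m+2\sqrt k$. Moreover, $\|H_I\|\le C\sqrt{mL'}$ for all $|I|\le2m$, and $\|H_I\|\le C\sqrt{m+kL}$ for all $|I|\le k$.*

(d) *Every nonzero $z\in\ker H$ satisfies $\|z_{\overline S}\|_1>a\|z_S\|$, where $a=(\sqrt m-5\sqrt k)/\sqrt{2L}$.*

*Proof.* (a) Let $Y=\{\mathbf 1_I/\sqrt m:|I|=m\}$. Choosing the largest coordinate in each of $m$ blocks of size $\lfloor N/m\rfloor$ shows that $\omega(Y)\ge(1-o(1))\sqrt{2mL'}$. Apply Gordon's inequality to $H^T$, with $X$ the whole sphere, and use concentration with $\tau=\sqrt m$. For all unit $y$ this gives $\sqrt m\max_ih_i^Ty\ge\omega(Y)-2\sqrt m$.

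(b) A standard normal variable exceeds 1 with probability greater than $0.15$. Apply the Vapnik–Chervonenkis bound.

(c) Use concentration and a union bound over $I$.

(d) We may assume $a\ge0$. Let $X$ be the set of unit vectors with $\|z_{\overline S}\|_1\le a\|z_S\|$. For $z\in X$,
$$g^Tz\le\|g_S\|+a\sqrt{2L}+\|(|g|-\sqrt{2L}\,e)_+\|.$$
Since $\mathbb E(|g_i|-\sqrt{2L})_+^2\le\exp(-L)=k/N$, we get $\omega(X)\le\sqrt m-3\sqrt k$. The unit sphere of $\mathbb R^m$ has width at least $\sqrt m-1$. Gordon's inequality and concentration with $\tau=\sqrt k$ give $\min_{z\in X}\|Hz\|>0$. □

**Lemma 4.3.** *On the event of Lemma 4.2, for every vertex $x^0$, every $\beta$ and every limit solution,*
$$\|y\|\le C\sqrt{m/N},\qquad \max_{|I|\le2m}\sum_{i\in I}|t_i|=o(m).\tag{11}$$
*Moreover, for $T\subseteq\overline B$ with $|T|\le k$,*
$$U(T)\le(\Gamma+o(1))m+Ck^{1/q}m^{1-1/q}.\tag{12}$$
*Here $\Gamma=1$ in the signed model, and $\Gamma\ge1$ depends only on $q$ in the nonnegative model. The error terms are uniform.*

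*Proof.* By (b) and Farkas' lemma, $P$ has a vertex whose support avoids any given set of fewer than $N/8$ indices. Choosing such vertices successively, we may use Theorem 3.2 with $r=\lfloor N/(20m)\rfloor\to\infty$.

With $T=\emptyset$, (5), (b) and (c) give
$$\tfrac12(N/8-m)\|y\|^2\le Cm+2\sqrt{mN}\,\|y\|.$$
This proves the bound on $\|y\|$. For $|I|\le2m$, (c) then gives
$$\sum_{i\in I}|t_i|\le\sqrt{2m}\,\|A_I\|\,\|y\|\le Cm\sqrt{mL'/N}=o(m).$$

In the signed model $e^Tt=0$. In the nonnegative model $|e^Tt|\le\|He\|\|y\|\le Cm$. Hence (5) gives $\sum_{i\in T}\psi(s_i)\le(\Gamma+o(1))m$, and the first part of (4) gives $U(T)\le Cm$. Since $U(T)=\sum_{i\in T}\psi(s_i)+\sum_{i\in T}s_i^{1-q}$, the second part of (4) proves (12). □

We also need the usual weighted null space criterion (cf. [14]).

**Lemma 4.4.** *In either model, suppose that $0\le w_i\le\lambda_1$ on $S$ and $w_i\ge\lambda_2>\lambda_1$ off $S$. If $\lambda_1\|z_S\|_1<\lambda_2\|z_{\overline S}\|_1$ for every nonzero $z\in\ker H$, then $x^*$ is the unique minimizer of $w^Tx$ over $P$.*

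*Proof.* Let $x\in P\setminus\{x^*\}$ and $d=x-x^*$. Then $w^Td\ge\lambda_2\|d_{\overline S}\|_1-\lambda_1\|d_S\|_1$, which settles the nonnegative model.

In the signed model, let $z\in\ker H$ be the difference of the two halves of $d$. Let $\nu\ge0$ be the sum of $d$ over the columns opposite to those in $S$. Then
$$\|d_S\|_1\le\|z_S\|_1+\nu,\qquad \|d_{\overline S}\|_1\ge\|z_{\overline S}\|_1+\nu.$$
So $w^Td>0$ if $z\ne0$. If $z=0$, the two halves of $d$ are equal and nonnegative, and again $w^Td>0$. □

*Proof of Theorem 4.1.* We work on the event of Lemma 4.2.

*Lower bounds.* Let $m\le m_q$. A dual optimal vector $y^0$ of the initial problem has $A^Ty^0\le e$, with equality on $J_+(x^0)$. By (a) and (c),
$$|S\cap J_+(x^0)|\le\|A_S\|^2\|y^0\|^2\le Cm/L=o(k).\tag{13}$$

Let $x$ minimize $w^Tx$ for a limit solution, and put $T=(S\cap J_+(x))\setminus B$. By duality there is $y^*$ with $A^Ty^*\le w\le e$ and $A_T^Ty^*=w_T$. Thus $s_T=A_T^T(y^*-y)$. By (a) and (11), $\|y^*-y\|\le(1+o(1))/\sqrt{2L}$. Since $k=o(m_q)$, (c) and (12) give
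$$\sum_{i\in T}s_i^2\le\frac{m+o(m_q)}{2L},\qquad \sum_{i\in T}s_i^{-q}\le\Gamma m+o(m_q).$$
Hölder's inequality now yields
$$|T|\le\Big(\sum_{i\in T}s_i^{-q}\Big)^{\frac2{q+2}}\Big(\sum_{i\in T}s_i^2\Big)^{\frac q{q+2}}\le k\Big(\frac{\Gamma m}{m_q}+o(1)\Big).\tag{14}$$
If $\Gamma m\le(1-\delta)m_q$, then (13) and (14) show that $|S\cap J_+(x)|<k$. Hence $x\ne x^*$. This proves both lower bounds.

*Upper bound in the signed model.* Here $k=o(m)$, so (9) and (12) give $\lambda\le(1+o(1))(k/m)^{1/q}$. By (8), (d) and Lemma 4.4, it suffices that
$$\lambda\sqrt k\le(1-\lambda)\frac{\sqrt m-5\sqrt k}{\sqrt{2L}}.\tag{15}$$
The ratio of the left side to the right side is at most $(1+o(1))(m_q/m)^{(q+2)/(2q)}$. This is eventually less than one.

*Upper bound in the nonnegative model.* Every vertex $x\ne x^*$ has $m$ positive components, so $y^x=0$ in (7). Hence $t_S=0$, and $v=\mathbf 1_{\overline S}-A^Ty$ is a test vector. Inequality (3) becomes
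$$\sum_{i\notin S}(1-w_i)s_i^{-q}\le\sum_{i\in S}s_i^{1-q}.$$
We have $s_i^{-q}\ge(1+|t_i|)^{-q}\ge1-q|t_i|$. By (7) and (11), the left side is therefore at least $\lambda(m-k-o(m))$. By (4) and (12), the right side is at most $Ck^{1/q}m^{1-1/q}$. Thus $\lambda\le C(k/m)^{1/q}$, and (15) holds once $m/m_q$ exceeds a large constant. □

**Remark 4.5.** Estimate (14) holds for every vertex $x^0$. Suppose that Steps 1 and 2 are run a fixed number $R$ of times, each time from a vertex produced by the preceding run, with large $M$ and small $\varepsilon$. Each run adds at most $k(\Gamma m/m_q+o(1))$ indices of $S$. Recovery therefore still requires $m\ge(1-o(1))m_q/(\Gamma R)$.

### 4.2 Recovery of all sparse vectors

When one matrix must serve for all sparse vectors, the possible gain over ℓ₁-minimization is only of order $\log\log(N/k)$.

**Theorem 4.6.** *Consider the signed model with $m\ge2k$, and put $\overline m_q=q\,kL/\log L$.*

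(i) *Let $m\le\frac12(1-\delta)\overline m_q$ and let $N$ be sufficiently large. For every full-spark $H$ there is a $k$-sparse vector that no relaxation recovers, whatever $\beta$ is.*

(ii) *For Gaussian $H$, the same conclusion holds with high probability when $m\le(1-\delta)\overline m_q$.*

(iii) *For Gaussian $H$ and $m\ge(1+\delta)\overline m_q$, with high probability the hull recovers every nonzero $k$-sparse vector.*

*Proof.* In (i) and (ii) we eventually have $m\le kL$. By Lemma 3.5, it suffices to find $u\in\{0,\pm1\}^N$ with between a fixed fraction of $k$ and $k$ nonzeros such that
$$\|Hu\|_H=o(kL^{-1/q}).\tag{16}$$
Given disjoint blocks of coordinates, a *word* is a 0–1 vector with exactly one 1 in each block and zeros elsewhere.

(i) Take $p=\lfloor k/2\rfloor$ blocks of size $Q=\lfloor N/p\rfloor$. Put $\eta=\delta/3$ and $\rho=L^{-(1+\eta)/q}$. Greedy selection gives a family of at least
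$$Q^p/(2^pQ^{\eta p})=\exp\big((1-\eta-o(1))kL/2\big)$$
words, any two of which differ in more than $\eta p$ blocks.

Their images under $H$ lie in the ball of radius $p$ for $\|\cdot\|_H$. By comparison of volumes, a subset of this ball with mutual distances above $\rho p$ has size at most
$$(3/\rho)^m\le\exp\big((1+\eta+o(1))(1-\delta)kL/2\big).$$
This is smaller than the size of the family. Hence two of its words satisfy $\|H(v-v')\|_H\le\rho p$, and $u=v-v'$ satisfies (16).

(ii) Take $k$ blocks of size $Q=\lfloor N/k\rfloor$. Put $\rho=L^{-(1+\delta)/q}$ and $\eta=\delta^2/3$. For each word $v$, the vector $\xi_v=Hv/\sqrt k$ is standard Gaussian. We claim that, with high probability,
$$F:=\min_v\|\xi_v\|\le2\rho\sqrt m.\tag{17}$$
Given (17), Lemma 4.2(a) provides a word with $\|Hv\|_H\le2\rho\sqrt{mk/L'}\le\rho k$, which implies (16).

To prove (17), let $Z$ count the words with $\|\xi_v\|\le\rho\sqrt m$. Each word is counted with probability
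$$p_0\ge(\rho/3)^m\ge Q^{-(1-2\eta)k}.$$
Suppose that $v,v'$ agree in $j<k$ blocks. Conditionally on $\xi_v$, the vector $\xi_{v'}$ is Gaussian with covariance $(1-j^2/k^2)I$. Translating a centered ball cannot increase its centered Gaussian measure [1]. Dilating it by $a\ge1$ multiplies that measure by at most $a^m$. So both words are counted with probability at most
$$p_0^2(1-j^2/k^2)^{-m/2}.$$

For $j\le(1-\eta)k$, this is at most $p_0^2\exp(jm/(2\eta k))\le p_0^2Q^{j/2}$, since $m/k=o(L)$. For larger $j$, including $j=k$, we use the bound $p_0$. The number of agreements of two independent uniform words is binomial with parameters $k$ and $1/Q$. Consequently,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+Q^{-1/2})^k+\frac{2^kQ^{-(1-\eta)k}}{p_0}\le\exp(k/\sqrt Q)+o(1).$$

If $k\le Q^{1/4}$, the second moment inequality gives $\mathbb P(Z>0)\to1$, which proves (17).

If $k>Q^{1/4}$, it gives $\mathbb P(F\le\rho\sqrt m)\ge\frac12\exp(-k/\sqrt Q)$. The function $F$ is 1-Lipschitz in $H$, so concentration implies
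$$\mathbb P(F\le\rho\sqrt m)\,\mathbb P(F\ge2\rho\sqrt m)\le\exp(-\rho^2m/4).$$
Hence (17) fails with probability at most $2\exp(k/\sqrt Q-k\rho^2/4)$. This tends to zero, because $1/\rho$ grows only like a power of $\log Q$.

(iii) Put $p=\lceil\delta k/2\rceil$ and $j=k+p$. Choose $\theta<1$ with $\theta(1+\delta)>1+\delta/2$, and put $\rho=L^{-\theta/q}$. By [11, Proposition 10.4], an $m\times j$ Gaussian matrix $G$ with $m\ge2j\ge8$ satisfies
$$\mathbb P\big(\sigma_{\min}(G)\le\rho\sqrt m/6\big)\le\rho^{m-j+1}.$$
Here $j=o(m)$, so the right side is at most $\exp(-(\theta(1+\delta)-o(1))kL)$. There are at most $\exp((1+\delta/2+o(1))kL)$ sets of $j$ columns. With high probability, all of them therefore have smallest singular value above $\rho\sqrt m/6$. By Lemma 4.2(c), also $\|H_I\|\le C\sqrt{m\log L}$ for all $|I|\le k$.

Let $z\in\ker H\setminus\{0\}$ and $|S|\le k$. As in [3], split $\overline S$ into successive blocks $I_1,I_2,\dots$ of size $p$, in decreasing order of $|z_i|$. Then
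$$\frac{\rho\sqrt m}6\|z_S\|\le\|H_{S\cup I_1}z_{S\cup I_1}\|\le\sum_{l\ge2}\|H_{I_l}z_{I_l}\|\le C\sqrt{m\log L}\,\frac{\|z_{\overline S}\|_1}{\sqrt p}.$$
Thus $z_{\overline S}\ne0$ and
$$\|z_S\|_1\le C\delta^{-1/2}L^{\theta/q}\sqrt{\log L}\;\|z_{\overline S}\|_1.$$
By (9), $\lambda\le C(\log L/L)^{1/q}$ for every $k$-sparse vector. Since $\theta<1$, we obtain $\lambda\|z_S\|_1\le o(1)\|z_{\overline S}\|_1$ uniformly. Now (8) and Lemma 4.4 complete the proof. □

### 4.3 Multiple sparsest points

One aim of [20] was to handle polyhedral sets with several sparsest points, and its last experiment creates them by repeating columns. In this situation convex relaxation can gain only a constant factor.

Let $H,u^*,S,b$ be as in Section 4.1, and let $A=[H,H,-H,-H]$. Each $i\in S$ has two copies of the column $\operatorname{sign}(u_i^*)h_i$. There are $2^k$ sparsest points, one for each choice of copies.

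**Theorem 4.7.** *In this model, with box-constrained weights and any order $q\ge1$, the following hold with high probability.*

(i) *If $m\le(1-\delta)kL/2$, no relaxation recovers any sparsest point.*

(ii) *If $m\ge(1+\delta)kL/2$, then for the hull, large $M$ and small $\varepsilon$, every optimal vertex in Step 2 is a sparsest point.*

*Proof.* Let $D$ be the set of the $2k$ copies. For a limit solution, let $\zeta_i\le\zeta_i'$ be the slacks on the two copies of $i\in S$. Use the test vector that vanishes on one copy with the larger slack for each $i\in S$, and equals 1 elsewhere. The two copies of $i$ contribute to (3) the amount
$$\psi(\zeta_i)-(\zeta_i')^{1-q}\ge\zeta_i^{-q}(1-2\zeta_i)\ge2^q(1-2\zeta_i).$$
For $l\notin D$,
$$\psi(s_l)\ge(1-s_l)+(1-s_l)_+^2\ge(1-w_l)+t_l+(t_l)_+^2.$$
Since $e^Tt=0$, (3) gives
$$2^q\sum_{i\in S}(1-2\zeta_i)+\sum_{l\notin D}\big[(1-w_l)+(t_l)_+^2\big]\le\sum_{l\in D}|t_l|.\tag{18}$$
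We have $|t_l|\le1$ and $\zeta_i\le2$, so the second sum in (18) is at most $Ck$. Lemma 4.2(b) then gives $\|y\|\le C\sqrt{k/N}$. By Lemma 4.2(c), $\sum_{l\in D}|t_l|=o(k)$.

(i) It follows from (18) that $\sum_{i\in S}\zeta_i\ge(1/2-o(1))k$. Suppose that a sparsest point, with support $J\subset D$, minimizes $w^Tx$. Let $y^*$ be dual optimal. By Lemma 4.2(a) and (c),
$$\Big(\frac12-o(1)\Big)k\le\sum_{l\in J}w_l=\sum_{l\in J}a_l^Ty^*\le(1+o(1))\frac{\sqrt k\,(\sqrt m+2\sqrt k)}{\sqrt{2L}}.$$
Hence $m\ge(1-o(1))kL/2$, a contradiction.

(ii) Exchanging two identical columns preserves the hull, and the optimal slack is unique by strict concavity. Identical columns therefore receive equal weights.

In (7), let $\lambda$ be the total mass of the vertices that are not sparsest. Each of them has at least $m-k$ positive components outside $D$. The bound on the second sum in (18) gives $\lambda(m-k)\le Ck$, so $\lambda=o(1)$.

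Every sparsest point uses exactly one copy of each $i\in S$. Thus $w\le(1+\lambda)/2$ on $D$ and $w\ge1-\lambda$ off $D$. By Lemma 4.2(d), every nonzero $z\in\ker H$ satisfies
$$\|z_{\overline S}\|_1>\big(\tfrac12\sqrt{1+\delta}-o(1)\big)\|z_S\|_1.$$
After identical columns are merged, Lemma 4.4 shows that every minimizer represents $u^*$. A vertex representing $u^*$ is a sparsest point. Since there are finitely many vertices, the conclusion passes from limit solutions to large $M$ and small $\varepsilon$. □

## 5 Conclusions

The bilevel program of Zhao and Luo is exact, but maximizing one of their concave merit functions over a convex relaxation loses a quantifiable amount. For signed Gaussian systems, one reweighting step, small $\varepsilon$ and large weight bounds of fixed ratio, we have found this loss with its leading constant. No specially designed relaxation has a better threshold than the convex hull. Merit functions of order 1 have better thresholds than those of order 2 when the sparsest point is unique. With repeated columns and box-constrained weights, both save only a factor of four over ℓ₁-minimization.

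The upper bounds establish sharpness, and we do not claim that the hull can be optimized efficiently. The leading constant in the nonnegative model remains open, as does the factor of two between parts (i) and (ii) of Theorem 4.6. To go below our thresholds, one must change something other than the tightness of the relaxation, such as the merit function, the parameter regime, the initialization or the number of rounds.
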